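# Approximation and hardness for the *k*-level facility location problem with submodular penalties and constant *k*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yuan, Xu and Li (2023) state that the metric $k$-level facility location problem with submodular penalties has a polynomial-time 2.9444-approximation for every constant $k$. We show that this statement is false unless P = NP. For every $\epsilon>0$ and every sufficiently large constant $k$, ratio $3-\epsilon$ is NP-hard to achieve, even without penalties. We also give a short proof of a corrected statement: for every constant $k$, a deterministic polynomial-time algorithm achieves ratio $3-1/(k+1)$. This is below 2.9444 for $k\le16$. The algorithm rounds a linear program and is not combinatorial.

**Keywords** Submodular penalties · LP-rounding · Hardness of approximation · $k$-level facility location problem

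**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

The approximability of the metric uncapacitated facility location problem (UFLP) is now settled. Guha and Khuller (1999) proved a hardness threshold of about 1.463. Hajiaghayi et al. (2026), building on a $k$-median result of OpenAI, gave an algorithm that attains it. For UFLP with submodular penalties, Du et al. (2012) gave a primal-dual 3-approximation.

In the $k$-level problem ($k$-LFLP), each client is routed through one open facility on each of $k$ levels. Aardal et al. (1999) obtained ratio 3 by LP-rounding, and Ageev et al. (2004) obtained 3.27 combinatorially. Byrka and Rybicki (2012) used a stronger LP to get ratios that are below 3 for each constant $k$ and tend to 3 as $k$ grows. Byrka et al. (2013) improved these ratios and allowed linear penalties. The best lower bound we know of is 1.61, due to Krishnaswamy and Sviridenko (2012).

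For the $k$-level problem with submodular penalties ($k$-FLPSP), Li et al. (2012) obtained ratio 6 and Li et al. (2015) obtained 3.314. The main theorem of Zhang et al. (2023) claims ratio 2.9444 in polynomial time for every constant $k$.

We set out to simplify the proof of that theorem. **We do not prove it at full strength, because at full strength it implies P = NP.** We prove the following instead, for metric connection costs.

- For every constant $k$, $k$-FLPSP has a deterministic LP-rounding algorithm with ratio $3-1/(k+1)$ (Theorem 1). This recovers the claimed ratio for $k\le16$.
- For every $\epsilon>0$ and every sufficiently large constant $k$, ratio $3-\epsilon$ is NP-hard to achieve for both $k$-FLPSP and $k$-LFLP (Theorem 2).

Section 5 also locates the error in the published proof, using a two-level example.

The algorithm is built from known ideas. The clustering follows Aardal et al. (1999) and Chudak and Shmoys (2003). The LP is that of Byrka and Rybicki (2012) with penalty variables added. The idea of coupling the clustering with the tree rounding of Garg et al. (2000) is also theirs. The closest earlier algorithm is that of Byrka et al. (2013), whose ratios for linear penalties and small $k$ are better than ours. A moment bound like our Lemma 4 appears in Rothvoß (2011). Unions of tight penalty sets are used by Du et al. (2012) and Li et al. (2012). We apply that device to an optimal dual solution, which lets us handle the penalties at no extra loss. The proof needs no dual ascent, cost scaling or greedy augmentation.

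The hardness proof starts from a set system in the style of Lund and Yannakakis (1994). Its random subtrees follow the group Steiner tree constructions of Halperin et al. (2007) and Halperin and Krauthgamer (2003). Covering instances were composed across facility levels by Krishnaswamy and Sviridenko (2012). The steps we believe to be new are Lemma 6, which treats arbitrary node sets and not just connected ones, and the stacking argument of Lemma 7.

## 2 Problem statement and notation

Let $\mathcal D$ be the set of clients, and let $\mathcal F^1,\dots,\mathcal F^k$ be disjoint nonempty sets of facilities. All lie in a metric space with distance $c$, and they may share locations. Facility $i$ has opening cost $f_i\ge0$. The set of *paths* is $P=\mathcal F^1\times\dots\times\mathcal F^k$. Connecting client $j$ to $p=(i_1,\dots,i_k)$ costs
$$c_{jp}=c_{ji_1}+c_{i_1i_2}+\dots+c_{i_{k-1}i_k}.$$
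The penalty $h:2^{\mathcal D}\to\mathbb Q_{\ge0}$ is nondecreasing and submodular, with $h(\emptyset)=0$. It is given by a value oracle, and all numbers are rationals of polynomial length.

A solution opens some facilities, rejects a set $S$ of clients at cost $h(S)$, and connects each other client to a path of open facilities. The least total cost is $OPT$. In $k$-LFLP, rejection is not allowed.

Let $V$ be the set of nonempty suffixes $v=(i_l,\dots,i_k)$ of paths. Put $f_v=f_{i_l}$, and let the *parent* $v^+$ be $v$ without its first entry. Then $V\cup\{\emptyset\}$ is a tree with root $\emptyset$ and leaf set $P$. Write $x_j(v)$ for the sum of $x_{jp}$ over the paths $p$ with suffix $v$. We use the following linear program, whose value we call $LP$:

$$
\begin{aligned}
\min\quad&\sum_{v\in V}f_vy_v+\sum_{j\in\mathcal D}\sum_{p\in P}c_{jp}x_{jp}+\sum_{S\subseteq\mathcal D}h(S)z_S &&(1)\\
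\text{s.t.}\quad&\sum_{p\in P}x_{jp}+\sum_{S\ni j}z_S=1,&&j\in\mathcal D,\\
&x_j(v)\le y_v,&&j\in\mathcal D,\ v\in V,\\
&y_v\le y_{v^+},&&v\in V,\ v^+\ne\emptyset,\\
&x,y,z\ge0.
\end{aligned}
$$

We have $LP\le OPT$. Indeed, take an optimal solution and fix, for each open facility below level $k$, one successor on a cheapest open continuation to level $k$. Clients can follow these successors at no extra cost. Each open facility then begins at most one suffix in use, and we set $y_v=1$ on those suffixes.

Write $\alpha(S)=\sum_{j\in S}\alpha_j$, and let $\gamma_v=0$ when $v^+=\emptyset$. The dual program is

$$
\begin{aligned}
\max\quad&\alpha(\mathcal D)&&(2)\\
\text{s.t.}\quad&\alpha_j\le c_{jp}+\sum_{v\in V\text{ suffix of }p}\beta_{jv},&&j\in\mathcal D,\ p\in P,\\
&\alpha(S)\le h(S),&&S\subseteq\mathcal D,\\
&\sum_{j\in\mathcal D}\beta_{jv}+\sum_{u:\,u^+=v}\gamma_u-\gamma_v\le f_v,&&v\in V,\\
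&\beta,\gamma\ge0.
\end{aligned}
$$

We use two standard facts (Grötschel et al. 1988). A submodular function can be minimized in polynomial time. A rational LP with a polynomial-time separation oracle can be solved in polynomial time together with its dual, the dual solution having polynomial support.

For constant $k$, program (2) has polynomially many variables. Its only exponential family of constraints is separated by minimizing $h(S)-\alpha(S)$. Hence both programs can be solved in polynomial time. Replacing $y_v$ by $\min\{y_v,1\}$ preserves optimality, so we assume $y\le1$. We put $y_\emptyset=1$.

## 3 LP-rounding approximation algorithm

Let $q=1/(k+1)$. We state the algorithm in randomized form and derandomize it in the proof of Theorem 1.

**Algorithm 1**

**Step 1.** Solve (1) and (2). Reject $\tilde S=\bigcup\{S:z_S>0\}$. Each $j\notin\tilde S$ has $\sum_px_{jp}=1$. For these clients put $P_j=\{p:x_{jp}>0\}$ and $C_j=\sum_pc_{jp}x_{jp}$.

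**Step 2.** Scan the clients $j\notin\tilde S$ in nondecreasing order of $(1-q)\alpha_j+C_j$. If a path of $P_j$ has the same level-$k$ facility as a path of $P_{j'}$ for some earlier center $j'$, set $\sigma(j)=j'$. Otherwise make $j$ a *center* and set $\sigma(j)=j$.

**Step 3.** Each center $j$ independently draws a path $p_j$, choosing $p$ with probability $x_{jp}$, and *marks* all its suffixes. Let $m_v$ be the probability that $v\in V$ is marked. At most one center can mark $v$, so $m_v\le y_v\le y_{v^+}$.

**Step 4.** Each $v\in V$ tosses an independent coin, which shows heads with probability $(y_v-m_v)/(y_{v^+}-m_v)$, where $0/0=0$. A node is *active* if each of its nonempty suffixes, itself included, is marked or shows heads. Open the first facility of every active $v\in V$. Connect each $j\notin\tilde S$ to its cheapest open path.

All facilities of an active path are open, and each drawn path is active. So the output is feasible.

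## 4 Analysis

**Lemma 1** *We have $h(\tilde S)=\alpha(\tilde S)$. Also, $c_{jp}\le\alpha_j$ whenever $x_{jp}>0$.*

*Proof* By complementary slackness, $x_{jp}>0$ gives $\alpha_j=c_{jp}+\sum_v\beta_{jv}\ge c_{jp}$, and $z_S>0$ gives $h(S)=\alpha(S)$. If $A$ and $B$ both satisfy the latter equality, then
$$h(A\cup B)\le h(A)+h(B)-h(A\cap B)\le\alpha(A)+\alpha(B)-\alpha(A\cap B)=\alpha(A\cup B).$$
By dual feasibility, $A\cup B$ satisfies the equality too. □

**Lemma 2** *Each node $v$ is active with probability $y_v$.*

*Proof* The root is always active. A marked node is active, and so is its parent. An unmarked node is active exactly when its parent is active and its own coin shows heads. By induction,
$$\Pr[v\text{ active}]=m_v+(y_{v^+}-m_v)\Pr[v\text{ shows heads}]=y_v.\qquad\square$$

**Lemma 3** *Let paths $p,p'$ have longest common suffix $u$, possibly empty, with $y_u>0$. Then both are active with probability at most $y_py_{p'}/y_u$.*

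*Proof* For $p=p'$ this is Lemma 2. Otherwise, let $B$ and $B'$ be the disjoint branches strictly below $u$ that lead to $p$ and $p'$. Condition on $u$ being active, and fix the coins of $B\cup B'$. Now $p$ is active exactly when the deepest node $w\in B$ showing tails is marked. If there is no such node, $p$ is surely active. Define $w'\in B'$ in the same way.

We claim that the conditional probability that both paths are active is at most the product of their conditional probabilities. This is clear if either event is sure or impossible. If the same center can mark $w$ and $w'$, the events are disjoint, since no path has both nodes as suffixes. If different centers can mark them, then $w$ and $w'$ have different level-$k$ facilities. In that case $u=\emptyset$ and the events are independent.

The coins of $B$, the coins of $B'$ and the event that $u$ is active are mutually independent. Each factor of the product depends only on the coins of its own branch. Averaging over the coins gives
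$$\Pr[p,p'\text{ active}\mid u\text{ active}]\le (y_p/y_u)(y_{p'}/y_u).\qquad\square$$

**Lemma 4** *For $j\notin\tilde S$, let $Y_j$ be the sum of $x_{jp}/y_p$ over the active paths $p\in P_j$. Then $\mathbb E(1-qY_j)^2\le1-q$.*

*Proof* Lemma 2 gives $\mathbb EY_j=1$. Group the pairs of paths by their longest common suffix. Lemma 3 and $x_j(u)\le y_u$ give
$$\mathbb EY_j^2\le\sum_{u:\,x_j(u)>0}\frac{x_j(u)^2}{y_u}\le\sum_{u\in V\cup\{\emptyset\}}x_j(u)=k+1.$$
Hence $\mathbb E(1-qY_j)^2\le1-2q+q^2(k+1)=1-q$. □

**Theorem 1** *For every constant $k$, metric $k$-FLPSP has a deterministic polynomial-time algorithm with approximation ratio $3-1/(k+1)$. For $k\le16$ this ratio is less than $2.9444$.*

*Proof* Let $j\notin\tilde S$ and $s=\sigma(j)$. The connection cost of $j$ is at most
$$\Phi_j=\alpha_j+(1-qY_j)^2\alpha_s+c_{sp_s}.$$
Indeed, all three terms are nonnegative by Lemma 1. If $Y_j>0$, some path of $P_j$ is open, and it costs at most $\alpha_j$. If $Y_j=0$, use the path $p_s$. Some level-$k$ facility is within distance $\alpha_j$ of $j$ and within distance $\alpha_s$ of $s$, so $c_{jp_s}\le\alpha_j+\alpha_s+c_{sp_s}$.

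By Lemma 4 and the order used in Step 2,
$$\mathbb E\Phi_j\le\alpha_j+(1-q)\alpha_s+C_s\le(2-q)\alpha_j+C_j.$$
The total cost is at most $\Phi=\sum_{v\in V\text{ active}}f_v+\sum_{j\notin\tilde S}\Phi_j+h(\tilde S)$. Using Lemma 2, $h(\tilde S)=\alpha(\tilde S)\ge0$ and $\alpha(\mathcal D)=LP$, we get
$$\mathbb E\Phi\le\Big(\sum_{v\in V}f_vy_v+\sum_{j\notin\tilde S}C_j\Big)+(2-q)\,\alpha(\mathcal D)\le(3-q)\,LP.$$

After expanding the squares, $\Phi$ is a sum of polynomially many terms, each depending on at most two draws and $2k$ coins. Its conditional expectations can therefore be computed in polynomial time. Fix the draws and coins one at a time, never increasing the conditional expectation. The resulting solution costs at most $(3-q)\,OPT$. Finally, $3-1/17<2.9412$. □

## 5 Lower bounds

### 5.1 Hardness for large constant $k$

The only external result we need is the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph $(A\cup B,E)$ without isolated vertices, with a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge $ab$. A labeling $L:A\cup B\to\Sigma$ *satisfies* $ab$ if $\pi_{ab}(L(a))=L(b)$. For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish the following cases.

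- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than an $\eta$ fraction of the edges.

Fix an integer $K\ge2$ and define the constants
$$\eta=\frac1{16K^2},\qquad\delta=2^{-4K-2},\qquad H=K(2/\delta)^K,\qquad k=KH.$$
From a Label Cover instance we build a set system, then a random tree, and then a facility location instance.

**The set system.** Let $U=E\times\{0,1\}^\Sigma$, with uniform probability measure $\mu$. The indexed family $\mathcal S$ consists of the following sets, for $a\in A$, $b\in B$ and $s\in\Sigma$:
$$S_{a,s}=\{(ab',g)\in U:g(\pi_{ab'}(s))=1\},\qquad S_{b,s}=\{(a'b,g)\in U:g(s)=0\}.$$
Each element lies in at least one and at most $R=2|\Sigma|$ sets. The *weight* of a subfamily is the sum of the measures of its sets.

**Lemma 5** *In the YES case, some subfamily $\mathcal S^*$ partitions $U$. In the NO case, every subfamily of weight at most $K$ leaves measure at least $\delta$ uncovered.*

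*Proof* If $L$ satisfies every edge, the sets $S_{w,L(w)}$ with $w\in A\cup B$ partition $U$.

In the NO case, take a subfamily of weight at most $K$. Let $L_w$ be the set of labels $s$ for which it contains $S_{w,s}$. Since $\mu(S_{w,s})=\deg(w)/(2|E|)$, the average of $|L_a|+|L_b|$ over the edges is at most $2K$. So at least half of the edges are *short*, meaning that $|L_a|+|L_b|\le4K$.

Label each vertex independently and uniformly from its set $L_w$, or arbitrarily if that set is empty. A short edge with $\pi_{ab}(L_a)\cap L_b\ne\emptyset$ is satisfied with probability at least $1/(4K^2)$. Such edges therefore form at most a $4K^2\eta=1/4$ fraction of $E$.

Thus at least a quarter of all edges are short and have $\pi_{ab}(L_a)\cap L_b=\emptyset$. For such an edge, $(ab,g)$ is uncovered whenever $g$ is 0 on $\pi_{ab}(L_a)$ and 1 on $L_b$. This holds for at least a $2^{-4K}$ fraction of the functions $g$. □

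**The random tree.** Let $T$ be the tree of all sequences $v=(S_1,\dots,S_t)$ of members of $\mathcal S$, with $0\le t\le H$. Its root is the empty sequence, and the children of $v$ are the sequences $vS$. Put $|v|=t$ and $\mu(v)=\prod_i\mu(S_i)$. For a node set $X$, put $\mu(X)=\sum_{v\in X}\mu(v)$.

Each non-leaf node $v$ draws an independent uniform element $e_v\in U$. The edge from $v$ to $vS$ is *kept* if $e_v\in S$. A descendant $u$ of $v$ is then reachable from $v$ along kept edges with probability $\mu(u)/\mu(v)$.

Let $\tau$ be the subtree reachable from the root. Every non-leaf node keeps between 1 and $R$ edges to its children, so all leaves of $\tau$ have depth $H$. Let $M(X,\tau)$ be the largest number of nodes of $X$ on a root-to-leaf path of $\tau$.

**Lemma 6** *In the NO case, every set $X$ of non-root nodes satisfies*
$$\mathbb E\,M(X,\tau)\le\frac{H+3\mu(X)}K.$$

*Proof* Write $M=M(X,\tau)$. For $t\ge1$, let $X_t$ consist of the nodes of $X$ that have exactly $t-1$ proper ancestors in $X$. Each $X_t$ is an antichain, and $M\ge t$ exactly when $X_t\cap\tau\ne\emptyset$.

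For $v\in X_t$, let $w(v)$ be the sum of $\mu(u)/\mu(v)$ over the descendants $u\in X_{t+1}$ of $v$. Say that $v$ *dies* if none of these descendants is reachable from it. We first show that
$$w(v)\le K/2\quad\Longrightarrow\quad\Pr[v\text{ dies}]\ge\delta/2.\tag{3}$$
A leaf always dies. For any other $v$, reveal the elements drawn strictly below $v$. Let $\mathcal A$ be the family of sets $S$ such that $vS$ lies in $X_{t+1}$ or reaches a descendant in $X_{t+1}$. By the union bound, the expected weight of $\mathcal A$ is at most $w(v)$. So its weight is at most $K$ with probability at least $1/2$. In that event, Lemma 5 shows that $e_v$ avoids every set of $\mathcal A$ with probability at least $\delta$. This proves (3).

Now let $W_t=\sum_{v\in X_t\cap\tau}(1+2w(v))$. Each node of $X_{t+1}$ has exactly one ancestor in $X_t$, so
$$\mathbb EW_t=\mu(X_t)+2\mu(X_{t+1}).$$
The subtrees rooted at the nodes of $X_t$ are disjoint, and $X_t\cap\tau$ is determined by the elements drawn outside them. Hence the deaths of these nodes are independent of each other and of $X_t\cap\tau$.

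If $0<W_t\le K$, then $X_t\cap\tau$ has between 1 and $K$ nodes, each with $w(v)\le K/2$. By (3), they all die with conditional probability at least $(\delta/2)^K$, and then $M=t$. Together with Markov's inequality, this gives
$$
\begin{aligned}
\Pr[M\ge t]&=\Pr[0<W_t\le K]+\Pr[W_t>K]\\
&\le(2/\delta)^K\Pr[M=t]+\frac{\mu(X_t)+2\mu(X_{t+1})}K.
\end{aligned}
$$
Sum over $t\ge1$ and use $(2/\delta)^K=H/K$. □

**The instance.** The tree $\tau$ has at most $R^H$ non-leaf nodes. It can therefore be generated, in breadth-first order, from a uniform string in $U^{R^H}$. Let $\Omega$ list the resulting $N=|U|^{R^H}$ trees, treating repeated trees as distinct entries. A uniform entry of $\Omega$ is distributed as $\tau$.

The facilities form $K$ *blocks* of $H$ levels each, with block 1 at the top.

- A facility of block $b$ is a tuple $(\tau_1,v_1,\dots,\tau_{b-1},v_{b-1};v)$. Here $\tau_i\in\Omega$, $v_i$ is a leaf of $\tau_i$, and $v$ is a non-root node of $T$. Its level is $k+1-(b-1)H-|v|$, and its opening cost is $(6/K)\,\mu(v)\,N^{K-b+1}$.
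- If $|v|>1$, the *parent* of this facility is obtained by replacing $v$ with its parent in $T$. If $|v|=1$ and $b>1$, the parent is $(\tau_1,v_1,\dots,\tau_{b-2},v_{b-2};v_{b-1})$. Join each facility to its parent. This gives a forest whose roots are the level-$k$ facilities.
- The clients are the $N^K$ tuples $(\tau_1,\dots,\tau_K)\in\Omega^K$, and they have level 0. Join such a client to every level-1 facility $(\tau_1,v_1,\dots,\tau_{K-1},v_{K-1};v_K)$ in which $v_i$ is a leaf of $\tau_i$ for all $i\le K$.

Every edge joins consecutive levels and has length 1. Let $c$ be the shortest-path distance truncated at $3k$, which is a metric. Let $h(S)=3k|S|$. Since $K$, $H$ and $R$ are constants, the construction takes polynomial time.

Consider any solution and a client $j=(\tau_1,\dots,\tau_K)$. Let $X_b(j)$ be the set of nodes $v$ such that $(\tau_1,v_1,\dots,\tau_{b-1},v_{b-1};v)$ is open for some $v_1,\dots,v_{b-1}$. This set depends only on the first $b-1$ coordinates of $j$.

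**Lemma 7** *The connection cost or penalty of $j$ is at least*
$$3k-2H-2\sum_{b=1}^KM(X_b(j),\tau_b).$$

*Proof* We may assume that $j$ uses an open path $(i_1,\dots,i_k)$ of cost less than $3k$. This cost is then the length of a walk in the graph that starts at $j$, visits $i_1,\dots,i_k$ and ends at $i_k$. Cut the walk at its last visit to a client, say $j'$. Let $\ell\ge0$ be the highest level reached in the first part. That part has length at least $2\ell$.

The second part steps from $j'$ to a level-1 facility $i$. It then stays in one tree of the forest and ends at its root $i_k$. Let $Q$ be the tree path from $i$ to $i_k$. The first step and the edges of $Q$ contribute at least $k$ to the length.

Each $i_l$ with $l>\ell$ is visited in the second part. If $i_l\notin Q$, the edge from $i_l$ to its parent separates it from $Q$, so that edge is crossed at least twice. Let $r$ be the number of levels $l>\ell$ with $i_l\in Q$. The whole walk has length at least
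$$2\ell+k+2(k-\ell-r)=3k-2r.$$

It remains to bound $r$. Let $d$ be the block containing level $\ell$, with $d=K$ if $\ell=0$. The first part visits only clients and facilities of blocks $d,\dots,K$. Each of these tuples records at least $d-1$ entries of $\Omega$, and adjacent tuples agree on the first $d-1$ of them. So $j'$ and $j$ agree in their first $d-1$ coordinates.

Consequently, for $b<d$, the block-$b$ facilities of $Q$ have the form $(\tau_1,v_1,\dots,\tau_{b-1},v_{b-1};v)$, where $v$ runs along one root-to-leaf path of $\tau_b$. At most $M(X_b(j),\tau_b)$ of them are open. Block $d$ contributes at most $H$ to $r$, and later blocks contain no level above $\ell$. Thus $r\le H+\sum_bM(X_b(j),\tau_b)$. □

**Theorem 2** *For every $\epsilon>0$ there is a $k_0$ such that, for each constant $k\ge k_0$, it is NP-hard to approximate metric $k$-FLPSP within $3-\epsilon$. This holds even for uniform linear penalties, and it also holds for metric $k$-LFLP. In particular, unless P = NP, there are constants $k$ for which no polynomial-time $2.9444$-approximation exists.*

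*Proof* We measure all costs per client, that is, divided by $N^K$.

*YES case.* Let $X^*$ be the set of non-root nodes of $T$ whose entries all belong to $\mathcal S^*$. Since $\mathcal S^*$ partitions $U$, we have $\mu(X^*)=H$. For the same reason, each $\tau\in\Omega$ has a leaf $v(\tau)\in X^*$. Open all facilities
$$(\tau_1,v(\tau_1),\dots,\tau_{b-1},v(\tau_{b-1});v)\quad\text{with }v\in X^*.$$
Each block costs $6H/K$. Each client is adjacent to an open level-1 facility whose ancestors are all open, so it connects at cost $k$. The total is at most $(K+6)H$, and no client is rejected.

*NO case.* Take any solution, and let $F$ be its opening cost per client. For a uniformly random client $j$, the definition of the opening costs gives
$$F\ge\frac6K\sum_{b=1}^K\mathbb E\,\mu(X_b(j)).$$
The coordinate $\tau_b$ is independent of $X_b(j)$, so Lemma 6 gives
$$\sum_{b=1}^K\mathbb E\,M(X_b(j),\tau_b)\le H+\frac3K\sum_{b=1}^K\mathbb E\,\mu(X_b(j))\le H+\frac F2.$$
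By Lemma 7, the total cost is at least
$$F+3k-2H-2(H+F/2)=(3K-4)H.$$

So for $k=KH$, any ratio below $(3K-4)/(K+6)$ distinguishes the two cases, whether or not rejection is allowed. This quantity tends to 3 as $K$ grows. For $K=400$ it equals $1196/406>2.9458$.

To pass from $k$ to $k+1$ levels, place a free level-$(k+1)$ facility at the location of each level-$k$ facility. This does not change the optimum. □

### 5.2 The error in the greedy augmentation

Zhang et al. (2023) improve a primal-dual solution by adding one path $p$ at a time, at a price $f'_p$. The proof of their Lemma 15 needs $f'_p$ to be the actual increase in opening cost. Their inequality (4.2) needs the prices of the paths of a comparison solution to sum to at most its opening cost. These requirements conflict when several paths share an unopened facility.

For an example with $k=2$, take a star whose center is a level-2 facility $r$ of cost 3. It has $n$ leaves at distance 1 and one further leaf at distance 2. Every leaf holds a client and a free level-1 facility. The far leaf also holds a free level-2 facility $r'$. Let $h(S)=10|S|$. Opening everything costs $n+3$ in total.

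In their primal-dual phase, $r'$ opens temporarily at time 0, and $r$ opens temporarily at time $t_r=1+3(0.8571)/n$ when $n\ge2$. Since $c_{rr'}=2\le3t_r$, facility $r$ is discarded. The resulting solution costs $3n$.

Now let $f'_p$ be the actual increase in opening cost. Each of the $n$ paths from a near leaf to $r$ has price 3, although together they cost only 3 to open. No augmentation step has positive gain:

- A path through $r$ costs 3 and saves at most 2.
- A path through $r'$ saves nothing.
- Rejection costs 10 per client and saves at most 3 per client.

With these prices, their algorithm therefore returns a solution of cost $3n$. For $n=200$ its ratio is at least $600/203>2.955$. This example needs no complexity assumption.

## 6 Conclusion

For every constant $k$, metric $k$-FLPSP can be approximated within $3-1/(k+1)$. Unless P = NP, no single ratio below 3 holds for all constant $k$. In the same sense, the ratio 3 of Aardal et al. (1999) is optimal for $k$-LFLP.

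The ratio 2.9444 is achievable for $k\le16$ and NP-hard for large $k$. The number of levels in our reduction is enormous, and we do not determine where the change occurs. We also leave open whether a combinatorial algorithm can match Theorem 1.
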